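# Environment Privacy in Multi-armed Bandits: The Cost of Hiding What Is Learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit policy is environment private if its actions hide the reward distributions themselves, and not only individual rewards. We determine the regret this requires, under pure and concentrated privacy. For every monotone norm on the $K$ means, the minimax regret over $T$ rounds is $\sqrt{KT}+TS+T^{2/3}W^{1/3}$, within a factor $O(\sqrt{\ln K})$. Here $S$ is the error of privately selecting one arm, and $W$ measures the error of privately publishing all the means. For each $\ell_p$ norm we find the rate up to constants, including its logarithmic factor. The last term can exceed the other two by a power of $K$, so the costs of learning and of privacy do not simply add. We also obtain the Bayesian minimax regret and, under pure privacy, the exact problem-dependent regret exponent.

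## 1 Introduction

*Differential privacy* (DP) asks an algorithm to respond similarly to nearby inputs (Dwork et al., 2006). Nearness may be measured in any metric (Chatzikokolakis et al., 2013). Similarity may be measured by the largest log-likelihood ratio $D_\infty$, or by the Rényi divergences $D_\alpha$ (Bun and Steinke, 2016). We treat both choices together and index them by $q\in\{1,2\}$.

**Definition 1 ($\epsilon$-privacy).** Fix a norm on $\mathbb R^K$ and $\epsilon>0$. A mechanism with output law $Q_x$ on input $x$ is $\epsilon$-private if, for all $x,x'$,

$$
\begin{aligned}
D_\infty(Q_x\|Q_{x'})&\le\epsilon\|x-x'\| &&(q=1,\ \text{pure}),\\
D_\alpha(Q_x\|Q_{x'})&\le\tfrac\alpha2\epsilon^2\|x-x'\|^2\quad\text{for all }\alpha>1 &&(q=2,\ \text{concentrated}).
\end{aligned}
$$

Work on private bandits usually protects one reward at a time. Consider, however, a recommender that serves one person for $T$ rounds. The sensitive information is that person's tastes, which are the means of the arms. Standard algorithms reveal the gap of every arm through their actions (Guo et al., 2021), and protecting each click separately is not designed to prevent this.

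For this situation, Basu, Dimitrakakis and Tossou (2019) proposed *environment privacy*, in which the environment is the private input. They studied regret under their other three definitions but gave no bound for this one, and we know of none since.

Two costs are unavoidable. A learner without privacy pays $\sqrt{KT}$. A private oracle, which knows the means, pays a selection error $S$ in every round. For DP of individual rewards, privacy is now known to add a separate term to the non-private regret. Is the regret under environment privacy likewise $\sqrt{KT}+TS$?

**Our Contribution.** We show that it is not, and we identify the missing term. A learner must decide for every arm whether to keep exploring it. These $K$ decisions are visible, and making them well is as hard as publishing all $K$ means.

We turn this into lower and upper bounds for every monotone norm (Theorem 1). For $\ell_p$ norms the bounds match up to constants for all $K$, $T$ and $\epsilon$ (Theorem 2). It follows that, in the worst case, the actions of any minimax-optimal policy distinguish nearby environments as well as the rewards do, up to a constant (Corollary 1). We also give Bayesian and problem-dependent bounds (Corollary 2 and Theorem 3).

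| Norm and privacy | Minimax and Bayesian minimax regret | Tight up to |
|---|---|---|
| Any monotone norm, either type | $\sqrt{KT}+TS+T^{2/3}W^{1/3}$ | $O(\sqrt{\ln K})$ |
| $\ell_\infty$, pure, $\epsilon\ge K$ | $\frac{T\ln K}{\epsilon}+\sqrt{KT}\,(1+\kappa\ln(e+\kappa))^{1/3}$, with $\kappa=\frac{\sqrt{KT}}\epsilon$ | constants |
| $\ell_\infty$, concentrated, $\epsilon\ge\sqrt K$ | $TS+\sqrt{KT}\,(1+\kappa\ln(e+\kappa))^{1/3}$, with $\kappa=\frac{\sqrt T}\epsilon$ | constants |
| $\ell_1$, pure | $\frac{T\ln K}\epsilon+\sqrt{KT}$ | constants |

*Table 1: Regret under environment privacy. All entries are capped at $T$.*

Sections 2 and 3 give the setting and definitions. Section 4 presents the policy, Section 5 the regret bounds, and Section 6 the earlier work. Appendices A and B contain the proofs.

## 2 Multi-armed Bandits

There are $K\ge2$ arms and $T\ge K$ rounds. An environment $\nu=(f_a)_{a\le K}$ consists of distributions on $[0,1]$ with mean vector $\mu$. The gaps are $\Delta_a=\max_b\mu_b-\mu_a$. In round $t$, a policy $\pi$ draws an arm $a_t$ and observes an independent reward from $f_{a_t}$. If $N_a$ counts the pulls of arm $a$, the regret is

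$$\mathrm{Reg}(\pi,\nu,T)=\sum_a\Delta_a\,\mathbb E N_a .$$

We write $P_\nu$ for the law of the action sequence, and $P_\mu$ when the arms are Bernoulli. The notation $\lesssim$, $\gtrsim$, $\asymp$ hides universal constants, except that upper bounds specific to $\ell_p$ may have constants depending on $p$.

We use one result on non-private bandits: every policy has regret $\gtrsim\sqrt{KT}$ on some Bernoulli environment (Auer et al., 2002).

## 3 Environment Privacy in Bandits: Definitions

A norm is *monotone* if $\|u\|\le\|v\|$ whenever $|u_a|\le|v_a|$ for all $a$. This includes the $\ell_p$ norms, weighted norms that protect some arms more than others, and group norms that protect whole topics. All norms below are monotone.

**Definition 2 (Environment privacy).** A policy is $\epsilon$-environment private if, for all environments $\nu,\nu'$, the laws $P_\nu,P_{\nu'}$ satisfy Definition 1 with $x=\mu$ and $x'=\mu'$.

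The original definition also places the generated outcomes in the output. The policy then cancels from the likelihood ratio, and the condition restricts only the environments. We therefore let the observer see the actions, as in the usual definition of DP for bandits.

Under Definition 2, the means are hidden at resolution $1/\epsilon$, so large values of $\epsilon$ are meaningful.

**An Example with Returning Users.** Suppose each round serves an unobserved user drawn independently from a population. A user who accounts for a fraction $\beta$ of the traffic moves $\mu$ by at most $\beta$ in $\ell_\infty$. Pure environment privacy in $\ell_\infty$ thus gives that user $\epsilon\beta$-DP for their entire preference profile, however often they return.

**Two One-shot Problems.** Our bounds use two quantities that involve no learning. The *selection error* is

$$S=\inf_{\mathcal M}\ \sup_{x\in[0,1]^K}\mathbb E\Big[\max_ax_a-x_{\mathcal M(x)}\Big],$$

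where $\mathcal M$ ranges over $\epsilon$-private mechanisms that output an arm. The *publication error* is

$$W=\min_{w\in\Gamma}\sum_a\frac1{1+w_a},\qquad
\Gamma=\big\{w\ge0:\ \|(w_av_a)_a\|_q\le\epsilon\|v\|\text{ for all }v\big\}.$$

To interpret $W$, call noise *standard* if it is Laplace of scale one for $q=1$, and $N(0,1)$ for $q=2$. If $w\in\Gamma$, releasing $x_a+Z_a/w_a$ with independent standard $Z_a$ is $\epsilon$-private. After clipping to $[0,1]$, the best such release has expected $\ell_1$ error at most $2W$.

The set $\Gamma$ is compact and convex. From now on, $(w_a)$ denotes the minimiser, and $u_a=1/(1+w_a)$. For $\ell_p$, symmetry and strict convexity make all $w_a$ equal to one number $w$. In that case we write

$$\theta=\Big(\frac1q-\frac1p\Big)_+,\quad w=\epsilon K^{-\theta},\quad W=\frac K{1+w},\quad \kappa=\frac{\sqrt{T/K}}w,\quad\Lambda=\ln(e+\kappa).\tag{1}$$

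**Lemma 1.**

(a) Dividing $\epsilon$ by $C\ge1$ multiplies $S$ and $W$ by at most $C$.

(b) If $S<1/8$, then $|v_a|\le8\epsilon S\|v\|$ for all $v$ and $a$.

(c) For $\ell_p$, we have $\frac1{10}\min\{1,(\ln K)^{1/q}/\epsilon\}\le S\le\min\{1,2\ln K/\epsilon\}$.

## 4 Mechanisms for Achieving Environment Privacy

A policy cannot apply a private mechanism to $\mu$, because it sees only samples. The following estimate can stand in for $\mu$ at the price of a constant factor in privacy.

To *measure* an arm with $n$ pulls, replace each reward $r$ by a Bernoulli($r$) bit $B_j$ and set

$$X=(B_1+\dots+B_n+s\xi)/n,$$

where $\xi$ is Laplace of scale one. We take $s=1$ except in Theorem 3. Measurements always use fresh pulls and are never released.

Say that a random variable $Y$ has *scale* $\sigma$ if $\mathbb Ee^{|Y|/(2\sigma)}\le3$. Standard noise has scale one, and scales add by convexity. Scale $\sigma$ implies $\mathbb E|Y|\le3\sigma$ and $\mathbb P(|Y|\ge y)\le3e^{-y/(2\sigma)}$.

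**Lemma 2 (Measurement).**

(a) Measure some arms with given sample sizes, set the other coordinates to zero, and apply a mechanism that is $\epsilon'$-private on $\mathbb R^K$. The result is $e^{1/s}\epsilon'$-private as a function of $\mu$.

(b) Let $s=1$ and $\sigma\le1$. If at most $b$ arms are measured with $\lceil\ln(eb)/\sigma^2\rceil$ pulls each, then $\max_a|X_a-\mu_a|$ over these arms has scale $\sigma$.

**Parameters.** The target precision is

$$\delta=S+\sqrt{K\Lambda/T}+(W\Lambda/T)^{1/3}.\tag{2}$$

If $\delta>1/16$, the policy plays a fixed arm. Otherwise it fixes an $\epsilon$-private selection mechanism $\mathcal M$ with error at most $2\delta$. The other parameters are:

| Case | $\Lambda$ | Block size $b$ | Rate $\gamma$ |
|---|---|---|---|
| General norm | $\ln(eK)$ | $K$ | $2^{-1/8}$ |
| $\ell_p$, $\theta>0$ | $\ln(e+\kappa)$ | $\min\{K,\lceil(w\delta)^{-1/\theta}\rceil\}$ | $2^{-\theta/8}$ |
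| $\ell_p$, $\theta=0$ | $\ln(e+\kappa)$ | $1$ | $2^{-1/8}$ |

**Selecting a Leader.** For a set $A$ of arms and $\sigma\in[\delta,1]$, the procedure $\mathrm{Select}(A,\sigma)$ runs a tournament between blocks of arms. Larger blocks need more samples but fewer releases. Every $Z$ below is fresh standard noise.

1. Split $A$ into at most $m=\lceil K/b\rceil$ blocks of at most $b$ arms.
2. For $r=0,1,\dots$, while more than $\max\{b,K/\ln^2(eK)\}$ arms remain, pair off the blocks, with at most one bye. Measure each arm of a paired block with $\lceil\ln(eb)/(\sigma\gamma^r)^2\rceil$ pulls. Release $\max_{a\in B}X_a+\sigma\gamma^rZ_B$ for each paired block $B$, and keep the winner of each pair.
3. Measure each of the $b'$ remaining arms with $\lceil\ln(eb')/\sigma^2\rceil$ pulls. Clip these values to $[0,1]$, multiply them by $\delta/\sigma$, set the other coordinates to zero, and run $\mathcal M$. Return its answer if that arm remains. Otherwise return the first remaining arm.

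**Lemma 3 (Select).** $\mathrm{Select}(A,\sigma)$ is $O(\epsilon\delta/\sigma)$-private in $\mu$. It returns $z\in A$ with $\mathbb E[\max_{a\in A}\mu_a-\mu_z]\lesssim\sigma$. Its vector $N$ of pull counts always satisfies $\|N\|_2\lesssim\Lambda\sqrt K/\sigma^2$. If $b=K$, it also satisfies $\|N\|_\infty\lesssim\Lambda/\sigma^2$.

**The Policy.** Let $\sigma_i=2^i\delta$, and let $I$ be the largest index with $\sigma_I\le1$. Start from $A_I=[K]$ and run phases $i=I,I-1,\dots,0$.

1. Set $z_i=\mathrm{Select}(A_i,\sigma_i)$. If $i=0$, play $z_0$ in all remaining rounds.
2. Otherwise, measure each arm of $A_i$ with $\lceil\sigma_i^{-2}\rceil$ pulls. Release $Y_0=X_{z_i}+\sigma_iZ_0$. For each $a\in A_i\setminus\{z_i\}$ with $w_a>0$, release $Y_a=X_a+2^iZ_a/w_a$.
3. Form $A_{i-1}$ by dropping those of the latter arms for which
$$Y_a<Y_0-2i\,\tau_{a,i},\qquad\tau_{a,i}=2^i(3\delta+1/w_a).$$

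The procedure is cut off after $T$ pulls. It locates one good arm to precision $\delta$, but screens each other arm $a$ only to precision about $\delta+u_a$.

## 5 Regret Bounds for Environment-Private Bandits

**Leakage Decomposition.** Bandit lower bounds usually split a KL-divergence between the arms. We split the privacy budget instead. For $\mu\in(0,1)^K$, define the *leakage* of arm $a$ by

$$L_a(\mu)=\sum_{o\in[K]^T}\Big|\frac{\partial P_\mu(o)}{\partial\mu_a}\Big|.$$

**Lemma 4 (Leakage Decomposition).** If $\pi$ is $\epsilon$-environment private, then $L(\mu)\in\Gamma$ for all $\mu\in(0,1)^K$.

Thus an arbitrary adaptive policy faces the same budget set as independent noise addition.

The next lemma is the source of the sharp logarithm. A test that is nearly constant on one side of a threshold needs many samples to change quickly on the other side.

**Lemma 5 (Extrapolation).** Let $F(x)$ be the expectation of a $[0,1]$-valued function of $n$ independent Bernoulli($\frac12+x$) bits. Let $0<\delta\le1/4$, let $d\ge1$ be an integer, and suppose $n\le d/(4000\delta^2)$. Then

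$$|F(\delta)-F(0)|\le\frac18+\mathbf 1\{d>1\}\,11^d\sup_{-\delta\le x\le0}|F(x)-F(0)|.$$

**Lemma 6 (Cost of Exploration).** Suppose $L(\mu)\in\Gamma$ on $[\frac14,\frac34]^K$, and let $R$ be the worst-case regret of $\pi$ on Bernoulli environments. Then $R\gtrsim(T^2W)^{1/3}$. For $\ell_p$, moreover, $R\gtrsim\min\{T,(T^2W\Lambda)^{1/3}\}$.

*Proof Sketch.* An arm tied with the best must be pulled about $T^2/R^2$ times, because it might be better by $R/T$. By the leakage constraint, it is pulled about as often when its gap is of order $u_a$. Hence $R\gtrsim WT^2/R^2$. Lemma 5 multiplies the required number of pulls by $\Lambda$. ∎

### 5.1 Minimax Regret

Let $\mathrm{Reg}_{\rm minimax}(T)=\inf_\pi\sup_\nu\mathrm{Reg}(\pi,\nu,T)$, where $\pi$ ranges over $\epsilon$-environment private policies.

**Theorem 1 (Monotone Norms).** For every monotone norm, $q\in\{1,2\}$, $\epsilon>0$ and $T\ge K\ge2$,

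$$\sqrt{KT}+TS+(T^2W)^{1/3}\ \lesssim\ \mathrm{Reg}_{\rm minimax}(T)\ \lesssim\ \sqrt{KT\ln K}+TS+(T^2W\ln K)^{1/3}.$$

The constants do not depend on the norm.

In particular, a private policy with regret $R$ can exist only if the entire mean vector can be published, with the same privacy, to expected $\ell_1$ error $O(R^3/T^2)$.

**Theorem 2 ($\ell_p$ Norms).** For $p\in[1,\infty]$, $q\in\{1,2\}$, $\epsilon>0$ and $T\ge K\ge2$, with the notation (1),

$$\mathrm{Reg}_{\rm minimax}(T)\asymp\min\left\{T,\ \sqrt{KT}+TS+\Big(\frac{KT^2\ln(e+\kappa)}{1+w}\Big)^{1/3}\right\}.$$

The constants depend only on $p$. Under pure privacy, $S\asymp\min\{1,\ln K/\epsilon\}$.

The obstruction is not particular to Definition 1. It applies to any guarantee that bounds a distinguisher's advantage in proportion to the distance. For an arbitrary policy, put

$$\mathrm{Lip}(\pi)=\sup_{\mu\ne\mu'\in[1/4,3/4]^K}\frac{\mathrm{TV}(P_\mu,P_{\mu'})}{\|\mu-\mu'\|_\infty}.$$

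**Corollary 1.** Every policy has $\mathrm{Lip}(\pi)\le2\sqrt T$, even if its rewards are published along with its actions. There is a universal constant $C$ such that, if $\pi$ has worst-case regret at most $M\sqrt{KT}$ and $T\ge CM^6K$, then its actions alone give $\mathrm{Lip}(\pi)\gtrsim\sqrt T/M^3$.

### 5.2 Bayesian Minimax Regret

Knowing the prior does not remove these costs.

**Corollary 2.** The bounds of Theorems 1 and 2 also hold for

$$\sup_Q\inf_\pi\int\mathrm{Reg}(\pi,\nu,T)\,dQ(\nu),$$

where the $\epsilon$-environment private policy $\pi$ may depend on the prior $Q$.

### 5.3 Problem-dependent Regret

Suppose $\nu$ has a unique best arm $a^*$. Let $\rho^*(\nu)$ be the distance, in the given norm, from $\mu$ to the set of vectors in $[0,1]^K$ for which $a^*$ is not the unique best arm.

**Theorem 3 (Exact Exponent).** Fix $K$, a monotone norm and $\lambda>0$. Let $q=1$ and $\epsilon=\lambda\ln T$. Any sequence of $\epsilon$-environment private policies with regret $o(T)$ on every environment satisfies

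$$\mathrm{Reg}(\pi_T,\nu,T)\ge T^{1-\lambda\rho^*(\nu)-o(1)}$$

for every $\nu$ with a unique best arm. One such sequence has regret at most $T^{(1-\lambda\rho^*(\nu))_++o(1)}$ for all these $\nu$.

### 5.4 Discussion

When $w\ge1$, the last term of Theorem 2 has order $\sqrt{KT}\,(\kappa\ln(e+\kappa))^{1/3}$. Privacy therefore multiplies the non-private rate.

For pure privacy in $\ell_\infty$ and $T\ge K^4$, there are three regimes, up to logarithms:

- $T/\epsilon$ for $1\le\epsilon\le\sqrt T/K$;
- $(KT)^{2/3}\epsilon^{-1/3}$ for $\sqrt T/K\le\epsilon\le\sqrt{KT}$;
- $\sqrt{KT}$ for larger $\epsilon$.

For another illustration, take $T=K^3$ and $\epsilon=K$. The non-private learner pays $K^2$ and the private oracle pays $K^2\ln K$. The best private learner pays $\Theta(K^{7/3}\ln^{1/3}K)$.

Among $\ell_p$ norms, the additive formula $\sqrt{KT}+TS$ holds for all parameters exactly when $p\le q$. If $p\le q$, then $w=\epsilon$, and Lemma 1(c) absorbs the last term. If $p>q$, take $T=K^3$ and $\epsilon=K\ln K$. The last term then exceeds the other two by a factor $K^{\theta/3}$, up to logarithms.

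## 6 Existing Bounds for Non-private and Private Bandits

**Privacy of Individual Rewards.** The non-private minimax rate is $\sqrt{KT}$ (Auer et al., 2002; Audibert and Bubeck, 2009). Basu et al. (2019) argued that privacy changes it by a multiplicative factor. For central $\epsilon_0$-DP, later work found an additive cost $\tilde\Theta(K/\epsilon_0)$ (Shariff and Sheffet, 2018; Sajed and Sheffet, 2019; Azize and Basu, 2022). Azize et al. (2025) determined the asymptotic constant for Bernoulli arms.

These results give a baseline for our problem. With binarised rewards, an $\epsilon_0$-DP policy is $T(e^{\epsilon_0}-1)$-environment private in $\ell_\infty$, as one sees by differentiating in one round's mean at a time. This yields regret $\tilde O(\sqrt{KT}(1+\kappa))$. It is linear in the example $T=K^3$, $\epsilon=K$, where the true rate is $\tilde\Theta(T^{7/9})$.

The closest work in technique is that of Luu (2026), on joint DP of individual rewards. Its rates are tight up to logarithms and contain an exploration term $\min\{K^{1/3}T^{2/3},(KVT/\epsilon_0)^{1/3}\}$, with $V=\sqrt K$ or $K$. Its lower bound fixes an anchor arm, draws the other means just below it, and differentiates clipped pull counts, following the fingerprinting method (Bun et al., 2014). Our proof of Lemma 6 has the same outline. The new parts are the decomposition for arbitrary monotone norms, the prior obtained from the minimiser in $\Gamma$, and the extrapolation step that gives the exact logarithm.

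**Privacy of Distributions.** Protecting a data-generating distribution is related to Pufferfish privacy (Kifer and Machanavajjhala, 2014). The use of an almost-sure coupling in Lemma 2 follows the Wasserstein mechanism of Song et al. (2017). Guo et al. (2021) recover the gaps from the actions of UCB and successive elimination, while Corollary 1 concerns every policy with near-optimal regret. Tsitsiklis et al. (2021) study a learner that hides the target of a binary search.

**Algorithmic Ingredients.** Alternating between a leader and elimination is due to Karnin et al. (2013). Tournaments with geometrically increasing precision appear in Even-Dar et al. (2006) and Falahatgar et al. (2017). We also use the exponential mechanism (McSherry and Talwar, 2007) and the $K$-norm mechanism (Hardt and Talwar, 2010).

## 7 Discussion and Future Work

The regret of an environment-private learner has three sources: statistical uncertainty, private selection, and exploration that must continue because stopping it would be revealing. The third is governed by the error of publishing every mean, although the learner needs only one good arm.

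Some questions remain open. Theorem 1 leaves a factor $\sqrt{\ln K}$ for general monotone norms. Under concentrated privacy, Theorem 2 is tight in terms of $S$, but Lemma 1 evaluates $S$ only within $\sqrt{\ln K}$. Our proofs also use monotonicity, and we do not know whether the link between learning and publishing holds for all norms.

## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- A. Azize and D. Basu. When privacy meets partial information: A refined analysis of differentially private bandits. arXiv:2209.02570, 2022.
- A. Azize, Y. Wu, J. Honda, F. Orabona, S. Ito and D. Basu. Optimal regret of Bernoulli bandits under global differential privacy. arXiv:2505.05613, 2025.
- D. Basu, C. Dimitrakakis and A. Tossou. Privacy in multi-armed bandits: Fundamental definitions and lower bounds. arXiv:1905.12298, 2019.
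- M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.
- M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- K. Chatzikokolakis, M. Andrés, N. Bordenabe and C. Palamidessi. Broadening the scope of differential privacy using metrics. *PETS*, 2013.
- C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- M. Falahatgar, A. Orlitsky, V. Pichapati and A. Suresh. Maximum selection and ranking under noisy comparisons. *ICML*, 2017.
- W. Guo, K. K. Agrawal, A. Grover, V. Muthukumar and A. Pananjady. Learning from an exploring demonstrator: Optimal reward estimation for bandits. arXiv:2106.14866, 2021.
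- M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
- Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.
- D. Kifer and A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. *ACM TODS*, 2014.
- C. Q. Luu. The price of joint differential privacy in bandits. arXiv:2612.44592, 2026.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- T. Sajed and O. Sheffet. An optimal private stochastic-MAB algorithm based on an optimal private stopping rule. *ICML*, 2019.
- R. Shariff and O. Sheffet. Differentially private contextual linear bandits. *NeurIPS*, 2018.
- S. Song, Y. Wang and K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. *SIGMOD*, 2017.
- J. Tsitsiklis, K. Xu and Z. Xu. Private sequential learning. *Operations Research*, 2021.

## Appendix A. Proofs of Sections 3 and 4 (Definitions and Mechanisms)

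We use the following standard facts (Dwork et al., 2006; Bun and Steinke, 2016).

- Post-processing preserves privacy, and levels at most add under adaptive composition.
- Pure privacy implies concentrated privacy at the same level. Either gives $\mathrm{KL}(Q_x\|Q_{x'})\le\epsilon^2\|x-x'\|^2/2$.
- If $\|g(x)-g(x')\|_q\le\epsilon\|x-x'\|$, adding independent standard noise to the coordinates of $g(x)$ is $\epsilon$-private.
- Rényi divergences, including $D_\infty$, are jointly quasi-convex and lower semicontinuous.

**Proof of Lemma 1.** (a) Run the selection mechanism on $x/C$, and replace each $w_a$ by $w_a/C$.

(b) Let $e_a$ be the $a$-th basis vector and $h=\min\{\frac12,\frac1{2\epsilon\|e_a\|}\}$. Let $x^\pm$ equal $\frac12\pm h$ at $a$, equal $\frac12$ at one other arm, and vanish elsewhere. By Pinsker's inequality, the two output laws are within $1/2$ in total variation. The two selection errors sum to at least $h[Q_{x^+}(\text{not }a)+Q_{x^-}(a)]\ge h/2$, so $S\ge h/4$.

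If $S<1/8$, then $h<1/2$, and hence $1/\|e_a\|\le8\epsilon S$. Monotonicity gives $|v_a|\|e_a\|\le\|v\|$.

(c) Choosing $a$ with probability proportional to $e^{\epsilon x_a/2}$ gives the upper bound. For the lower bound, take an arm with $Q_0(a)\le1/K$ and set $h=\min\{1,(\ln K)^{1/q}/(2\epsilon)\}$. For $q=1$, we have $Q_{he_a}(a)\le e^{\epsilon h}/K\le K^{-1/2}$. For $q=2$, Cauchy–Schwarz and the bound on $D_2$ give $Q_{he_a}(a)^2\le e^{\epsilon^2h^2}/K\le K^{-3/4}$. The error at $he_a$ is thus at least $(1-2^{-3/8})h\ge h/5$. ∎

**Proof of Lemma 2.** (a) Consider one arm with mean $\mu$. Let $H$ and $h$ be the distribution function and density of $B_2+\dots+B_n+s\xi$. The function $G(y,\mu)=\mathbb P(nX\le y)$ satisfies

$$\partial_\mu G=-n\,[H(y)-H(y-1)],\qquad\partial_yG=\mu h(y-1)+(1-\mu)h(y)>0.$$

Since $h$ is a mixture of Laplace densities, $\ln h$ is $(1/s)$-Lipschitz. Hence $H(y)-H(y-1)\le e^{1/s}\partial_yG$. By the implicit function theorem, every quantile of $X$ is $e^{1/s}$-Lipschitz in $\mu$.

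Couple the measurements in two environments through their quantiles, independently across arms. Monotonicity gives $\|X-X'\|\le e^{1/s}\|\mu-\mu'\|$ almost surely. Joint quasi-convexity finishes the proof.

(b) Put $k=\ln(eb)\ge1$ and $y=k/(2\sigma)$. Since $n\ge k/\sigma^2$, we have $y\le n/2$. Hoeffding's lemma and the Laplace moment generating function give

$$\mathbb Ee^{y|X_a-\mu_a|}\le\frac{2e^{y^2/(8n)}}{1-y^2/n^2}\le\frac83e^{k/32}.$$

Summing over the arms gives $\mathbb Ee^{y\max_a|X_a-\mu_a|}\le e^{33k/32}$. By Jensen's inequality, $\mathbb Ee^{\max_a|X_a-\mu_a|/(2\sigma)}\le e^{33/32}<3$. ∎

**Proof of Lemma 3.** Round $r$ starts with at most $\lceil m2^{-r}\rceil$ blocks, and it is played only if at least two remain. It therefore involves at most $2m2^{-r}$ blocks and $4K2^{-r}$ arms. The stopping rule also gives $2^r<4\ln^2(eK)$. In every case $\ln(eb)\lesssim\Lambda$; for $\theta>0$, this follows from $1/(w\delta)\le\kappa$.

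**Step 1: Pull counts.** In round $r$, each arm is pulled $\lesssim\Lambda2^{r/4}/\sigma^2$ times. The counts of that round thus have $\ell_2$ norm $\lesssim2^{-r/4}\Lambda\sqrt K/\sigma^2$, which is summable over $r$.

In the final step, either $b'\le b$ or $b'\le K/\ln^2(eK)$. Both give $\sqrt{b'}\ln(eb')\lesssim\Lambda\sqrt K$. If $b=K$, only the final step is run, which gives the $\ell_\infty$ bound.

**Step 2: Accuracy.** If the block containing the best remaining arm loses in round $r$, the best remaining mean falls by at most the sum of two block errors and two absolute noises. Each has scale $\sigma\gamma^r$, so the expected fall is at most $12\sigma\gamma^r$. The final step loses at most $2\sigma$ through $\mathcal M$ and $6\sigma$ through measurement. Replacing an answer whose coordinate is zero by a remaining arm cannot increase the error of $\mathcal M$. The total is $\lesssim\sigma$.

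**Step 3: Privacy.** Clipping does not increase distances in a monotone norm. By Lemma 2, the final step has level $e\epsilon\delta/\sigma$.

Tournament rounds occur only for $\ell_p$ with $b<K$. The vector of maxima over $j$ disjoint blocks changes in $\ell_q$ by at most $j^\theta\|x-x'\|_p$. Round $r$ therefore has level at most

$$\frac{e\,(2m2^{-r})^\theta}{\sigma\gamma^r}.$$

If $\theta>0$, then $m\le2K/b\le2K(w\delta)^{1/\theta}$, so $(2m)^\theta\le4\epsilon\delta$. The levels decrease as $2^{-7r\theta/8}$ and sum to $O(\epsilon\delta/\sigma)$.

If $\theta=0$, the bound on $2^r$ shows that they sum to $O(\ln^{1/4}(eK)/\sigma)$. Since $S\le\delta\le1/16$, Lemma 1(c) gives $(\ln K)^{1/q}\le10\epsilon\delta$. The sum is again $O(\epsilon\delta/\sigma)$. ∎

## Appendix B. Proofs of Section 5 (Regret Bounds)

### B.1 Proofs of the Lower Bounds

**Proof of Lemma 4.** Each $P_\mu(o)$ is a non-negative combination of products of powers of $\mu_a$ and $1-\mu_a$. It is thus either identically zero or positive on $(0,1)^K$. On the common support, let $\zeta=\nabla_\mu\ln P_\mu(o)$, so that $L_a=\mathbb E|\zeta_a|$. Note that a monotone norm is unchanged when coordinates change sign.

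For $q=1$, privacy gives $\langle\zeta,v\rangle\le\epsilon\|v\|$ for every $o$ and $v$. Choosing signs gives $\sum_a|v_a\zeta_a|\le\epsilon\|v\|$, and we take expectations.

For $q=2$, expanding the KL-divergence to second order gives $\mathbb E\langle\zeta,v\rangle^2\le\epsilon^2\|v\|^2$. Averaging over independent sign changes of $v$ yields

$$\sum_av_a^2L_a^2\le\sum_av_a^2\,\mathbb E\zeta_a^2\le\epsilon^2\|v\|^2.\qquad∎$$

**Proof of Lemma 5.**

**Step 1: Derivatives.** Fix $|x|\le\delta$ and put $y=\frac12+x$ and $U_j=(B_j-y)/(y(1-y))$. The $U_j$ are independent and centred, with variance at most $16/3$. The likelihood ratio of the parameter $y+h$ to $y$ is $\prod_j(1+hU_j)$. Taking the coefficient of $h^d$ and using orthogonality,

$$\frac{|F^{(d)}(x)|}{d!}\le\mathbb E\Big|\sum_{|J|=d}\prod_{j\in J}U_j\Big|\le\sqrt{\binom nd\Big(\frac{16}3\Big)^d}\le\Big(\frac{16en}{3d}\Big)^{d/2}.$$

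**Step 2: Interpolation.** Interpolate $F-F(0)$ at the $d$ points $-k\delta/d$, for $0\le k<d$. The Lagrange remainder at $\delta$ is at most

$$(2\delta)^d\Big(\frac{16en}{3d}\Big)^{d/2}\le\Big(\frac{58}{4000}\Big)^{d/2}<\frac18.$$

If $d=1$, the interpolant is zero. Otherwise, the absolute values of the Lagrange basis polynomials at $\delta$ sum to at most

$$\sum_{k=0}^{d-1}\frac{(2d)^{d-1}}{k!\,(d-1-k)!}=\frac{4^{d-1}d^d}{d!}\le(4e)^d\le11^d.\qquad∎$$

**Proof of Lemma 6.** Recall that $R\gtrsim\sqrt{KT}$. In this proof, set $\delta=8R/T$. If $\delta>1/4$, then $R\gtrsim T$, and we are done because $W\le K\le T$. Assume $\delta\le1/4$.

For a general norm, let $d=1$. For $\ell_p$, let $d=\max\{1,\lfloor\log_{11}\frac1{32w\delta}\rfloor\}$. Put

$$n=\Big\lfloor\min\Big\{\frac d{4000\delta^2},\frac T2\Big\}\Big\rfloor.$$

**Step 1: A prior with two scales.** Choose an arm with the smallest $u_a$ as the anchor, and give it mean $1/2$. Every other arm independently has mean $\frac12+x_a$. With probability $1/2$, the offset $x_a$ is uniform on $[-\delta,0]$. Otherwise it is uniform on $[-t_a,0]$, where $t_a=u_a/16$.

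Let $\bar L$ be the prior mean of $L(\mu)$. By convexity, $\bar L\in\Gamma$.

**Step 2: Many arms have little leakage.** First-order optimality of $(w_a)$ in $\Gamma$ gives

$$\sum_au_a^2\bar L_a\le\sum_au_a^2w_a=:\beta W,\qquad0<\beta\le1.$$

Give arm $a$ weight $u_a$. By Markov's inequality, the arms with $u_a\bar L_a>4\beta$ have total weight at most $W/4$. The anchor has weight at most $W/2$. The set $\mathcal G$ of the other arms therefore satisfies

$$\sum_{a\in\mathcal G}u_a\ge W/4,\qquad t_a\bar L_a\le1/4\quad(a\in\mathcal G).$$

For $\ell_p$, we have $\beta=u_aw$, so also $\bar L_a\le4w$ on $\mathcal G$.

**Step 3: These arms are explored.** For $a\in\mathcal G$, let $F_a(x)$ be the probability that $N_a>n$ when $\mu_a=\frac12+x$ and the other means follow the prior. This event is determined by the first $n$ rewards of arm $a$, the rewards of the other arms, and the randomness of the policy. Hence Lemma 5 applies to $F_a$.

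At $x=\delta$, every other arm has gap at least $\delta$. So $\mathbb P(N_a\le T/2)\le2R/(\delta T)=1/4$, and $F_a(\delta)\ge3/4$.

The derivatives $\partial P_\mu(o)/\partial\mu_a$ sum to zero over $o$. Hence $|F_a'(x)|\le\frac12\mathbb E[L_a\mid x_a=x]$. Integrating against the prior of $x_a$ gives

$$\frac1\delta\int_{-\delta}^0|F_a'|+\frac1{t_a}\int_{-t_a}^0|F_a'|\le\bar L_a.\tag{3}$$

If $d>1$, then $11^d\delta\bar L_a\le11^d\cdot4w\delta\le1/8$. In either case, Lemma 5 and (3) give $F_a(0)\ge1/2$. The second integral in (3) then gives $F_a\ge1/4$ throughout $[-t_a,0]$.

**Step 4: Regret.** Under the prior, arm $a$ has gap $|x_a|$. Therefore

$$R\ge(n+1)\sum_{a\in\mathcal G}\frac12\cdot\frac{t_a}2\cdot\frac14\ge\frac{(n+1)W}{1024}.$$

By the choice of $n$, either

$$R^3\gtrsim T^2Wd\qquad\text{or}\qquad R\gtrsim TW.\tag{4}$$

In the second case, multiplying by $R^2\gtrsim T$ gives $R^3\gtrsim T^2W$. This proves the general claim.

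**Step 5: The logarithm for $\ell_p$.** Since $W\le K/w$, we have $T^2W\le\kappa(KT)^{3/2}$. We may assume $R^3\le T^2W\Lambda$, as otherwise there is nothing to prove. Then $w\delta\le8(\Lambda/\kappa^2)^{1/3}$. This gives $d\gtrsim\Lambda$ for large $\kappa$, and $d\ge1$ gives the same for bounded $\kappa$. The first case of (4) follows.

Consider the second case. If $w<1$, then $W\ge1$ and $R\gtrsim T$. If $w\ge1$, then $TW\ge T/w=\kappa\sqrt{KT}$, so

$$R\gtrsim(1+\kappa)\sqrt{KT}\gtrsim(\kappa\Lambda)^{1/3}\sqrt{KT}\ge(T^2W\Lambda)^{1/3}.\qquad∎$$

**Proof of the lower bounds in Theorems 1 and 2.** The term $\sqrt{KT}$ is classical, and Lemmas 4 and 6 give the last term. For the term $TS$, take $x\in[0,1]^K$, run $\pi$ on Bernoulli means $\frac14+\frac12x_a$, and output the action of a uniformly random round. This mechanism is $\epsilon$-private and has selection error at most $2R/T$. Hence $R\ge TS/2$. ∎

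### B.2 Proofs of the Upper Bounds

If $\delta>1/16$ in (2), a fixed arm has regret at most $16T\delta$. Assume $\delta\le1/16$. We analyse all phases as if they were completed. Cutting them off is post-processing and only removes non-negative regret.

**Step 1: Privacy.** In phase $i$, Select has level $O(\epsilon2^{-i})$. As functions of the measurements, the values $Y_a$ jointly have level $\epsilon2^{-i}$, because $(w_a)\in\Gamma$. By Lemma 1(b), $Y_0$ has level $8\epsilon S/\sigma_i\le8\epsilon2^{-i}$. Lemma 2 multiplies these two levels by $e$.

The actions and sample sizes are determined by earlier releases. By composition, the policy is $C_0\epsilon$-environment private for a constant $C_0$.

**Step 2: The leaders are good.** Let $\mu^{(i)}=\max_{a\in A_i}\mu_a$. Lemma 3 gives $\mathbb E[\mu^{(i)}-\mu_{z_i}]\lesssim\sigma_i$.

Condition on the history up to the choice of $z_i$, where $i\ge1$. The error $Y_a-Y_0-(\mu_a-\mu_{z_i})$ has scale $\tau_{a,i}$. A fixed best arm of $A_i$ is therefore dropped with probability at most $3e^{-i}$. Since $z_i$ is always kept,

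$$\mathbb E[\mu^{(i)}-\mu^{(i-1)}]\le3e^{-i}\,\mathbb E[\mu^{(i)}-\mu_{z_i}]\lesssim(2/e)^i\delta.$$

These losses sum to $O(\delta)$. Hence $\mathbb E\Delta_{z_i}\lesssim\sigma_i$ for every $i\ge0$.

**Step 3: The surviving arms have small gaps.** Keep the same conditioning, and put $g_a=(\mu_{z_i}-\mu_a)_+\le1$. If $g_a>4i\tau_{a,i}$, survival requires an error of at least $g_a/2$. This has probability at most $3e^{-g_a/(4\tau_{a,i})}$. Consequently,

$$\mathbb E\big[g_a^2\,\mathbf 1\{a\in A_{i-1}\}\big]\lesssim\min\{1,i\tau_{a,i}\}^2\lesssim\big(i2^i(\delta+u_a)\big)^2.\tag{5}$$

The final bound also holds when $w_a=0$, because then $u_a=1$.

**Step 4: Summing the phases.** Let $N$ count the measurement pulls in phase $i-1$. It is supported on $A_{i-1}$ and satisfies the deterministic bounds of Lemma 3 with $\sigma=\sigma_{i-1}$. In particular, $\|N\|_1\lesssim\Lambda K/\sigma_i^2$.

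Use $\Delta_a\le\Delta_{z_i}+g_a$. For a general norm, bound $\mathbb E\sum_aN_ag_a$ using $\|N\|_\infty$, (5) and Jensen's inequality. For $\ell_p$, where all $u_a$ equal $W/K$, use $\|N\|_2$, (5) and Cauchy–Schwarz. In both cases,

$$\mathbb E\sum_aN_a\Delta_a\lesssim\frac\Lambda{\sigma_i^2}\Big(K\sigma_i+i2^i(K\delta+W)\Big)\lesssim i2^{-i}\,\frac{\Lambda(K\delta+W)}{\delta^2}.$$

The first phase uses $O(\Lambda K)$ pulls, since $\sigma_I>1/2$. Playing $z_0$ costs $O(T\delta)$. By (2),

$$\mathrm{Reg}(\pi,\nu,T)\lesssim T\delta+\frac{\Lambda K}\delta+\frac{\Lambda W}{\delta^2}\lesssim T\delta.$$

Now run the construction with $\epsilon/C_0$ in place of $\epsilon$. By Lemma 1(a) and (1), this changes $S$, $W$ and $\Lambda$ by at most constant factors. We obtain

$$\mathrm{Reg}_{\rm minimax}(T)\lesssim\min\big\{T,\ TS+\sqrt{KT\Lambda}+(T^2W\Lambda)^{1/3}\big\}.\tag{6}$$

With $\Lambda=\ln(eK)$, this proves Theorem 1.

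**Step 5: Removing $\Lambda$ from the square root for $\ell_p$.** If $w\ge1$, then $T^2W\ge\kappa(KT)^{3/2}/2$. Since $\sqrt\Lambda\lesssim1+(\kappa\Lambda)^{1/3}$, we get

$$\sqrt{KT\Lambda}\lesssim\sqrt{KT}+(T^2W\Lambda)^{1/3}.$$

If $w<1$, then $W\ge K/2$. When $K\Lambda\le T$, we have $\sqrt{KT\Lambda}\le(T^2K\Lambda)^{1/3}$. When $K\Lambda>T$, the last term of (6) is already $\gtrsim T$. This proves Theorem 2, whose last sentence is Lemma 1(c). ∎

### B.3 Proofs of the Corollaries and the Problem-dependent Bound

**Proof of Corollary 1.** On $[\frac14,\frac34]^K$, the KL-divergence between the full histories is at most $\frac{16}3T\|\mu-\mu'\|_\infty^2$. Pinsker's inequality gives the first claim.

Take any $\eta>\mathrm{Lip}(\pi)$. For every sign vector $v$, differentiation gives $\sum_o|\langle\nabla P_\mu(o),v\rangle|\le2\eta$. This holds in the interior of the cube, and on its boundary by continuity. Averaging over $v$ and using Khintchine's inequality,

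$$\|L(\mu)\|_2\le\sum_o\|\nabla P_\mu(o)\|_2\le2\sqrt2\,\eta\le3\eta.$$

So $L(\mu)\in\Gamma$ for $q=2$, $p=\infty$ and level $3\eta$. Lemma 6 gives

$$M^3(KT)^{3/2}\gtrsim\frac{T^2K}{1+3\eta/\sqrt K},\qquad\text{that is,}\qquad1+\frac{3\eta}{\sqrt K}\gtrsim\frac{\sqrt{T/K}}{M^3}.$$

If $T\ge CM^6K$ with $C$ large enough, this implies $\eta\gtrsim\sqrt T/M^3$. ∎

**Proof of Corollary 2.** The upper bounds are immediate. For the lower bounds, restrict both the priors and the privacy constraint to Bernoulli environments.

Represent a policy by the products of its action probabilities along all binary histories. These vectors form a compact polytope, on which $P_\mu$ and the regret are linear. By quasi-convexity and lower semicontinuity, the private policies form a compact convex subset. Sion's minimax theorem therefore exchanges the infimum over this set with the supremum over finitely supported priors. The bounds of Appendix B.1 apply, because they use only Bernoulli environments. ∎

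**Proof of Theorem 3.**

**Step 1: Lower bound.** Fix $\eta>0$. Choose a Bernoulli environment $\mu'$ with $\|\mu-\mu'\|\le\rho^*(\nu)+\eta$ in which $a^*$ is strictly suboptimal. Sublinear regret gives $P_{\mu'}(N_{a^*}\le T/2)\to1$. By privacy, for large $T$,

$$P_\nu(N_{a^*}\le T/2)\ge\tfrac12T^{-\lambda(\rho^*(\nu)+\eta)}.$$

On this event, the gaps incurred in $\nu$ sum to at least $\frac T2\min_{a\ne a^*}\Delta_a$. Let $\eta\to0$.

**Step 2: A private policy.** Measure every arm with $n=\lceil\ln^4T\rceil$ pulls and $s=\ln T$. Draw $Z\in\mathbb R^K$ with density proportional to $e^{-\epsilon'\|z\|}$, where $\epsilon'=e^{-1/s}\epsilon$. Commit to an arm that maximises $X_a+Z_a$. By the triangle inequality and Lemma 2(a), this policy is $\epsilon$-environment private.

**Step 3: Its regret.** The Hoeffding and Laplace tail bounds give $\|X-\mu\|_\infty\le1/\ln T$, except with probability $3Ke^{-(\ln T)^2/2}$. Also, $\epsilon'\|Z\|$ has the Gamma distribution with shape $K$. Thus $X+Z\to\mu$ in probability, and the regret is $o(T)$ on every environment.

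Suppose $\nu$ has a unique best arm and a different arm is chosen. Clipping $X+Z$ to $[0,1]^K$ gives a vector in which $a^*$ is not the unique best arm. By monotonicity, $\|X+Z-\mu\|\ge\rho^*(\nu)$. This has probability at most

$$3Ke^{-(\ln T)^2/2}+\mathbb P\big(\|Z\|\ge\rho^*(\nu)-o(1)\big)=T^{-\lambda\rho^*(\nu)+o(1)}.$$

Hence the regret is at most $Kn+T^{1-\lambda\rho^*(\nu)+o(1)}$. ∎
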